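# Minimax Rates for the Exploratory Generalized Additive Partial-Mastery Model without Anchor Items

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized additive partial-mastery cognitive diagnosis model (GaPM-CDM) writes each item response function as a sum of unknown monotone functions of correlated attributes. Simulations suggest that it has no rotational indeterminacy when the **Q**-matrix is unknown. This paper proves that its attributes can be recovered and determines how accurately. No pure items, zero weights, nonlinearity or independence are required. With $N$ respondents and $J$ items of smoothness $s\in(1,2]$, the minimax error for estimating the items and scoring respondents is
$$J^{-1/2}+N^{-s/(2s+1)}+N^{-\lambda s/(s+1)},$$
up to a logarithmic factor in the first term and an arbitrarily small loss in the last exponent. Here $\lambda\in(0,1]$ measures how well the copula covers the attribute space. The exponents do not depend on the number of attributes, which may be unknown. The first two terms are the costs of scoring with known items and of regression on observed attributes. The third is the cost of resolving the rotation, and it is negligible exactly when $\lambda>(s+1)/(2s+1)$. We also prove that the sieve marginal maximum likelihood estimator, restricted to regular models, is consistent as $N$ and $J$ grow and selects the number of attributes without a penalty.

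## 1. Introduction

Diagnostic assessments aim to measure several related attributes from binary responses. Partial-mastery models place each attribute on the interval $[0,1]$ (Shang et al., 2021). Cárdenas-Hurtado et al. (2025) introduced the GaPM-CDM, whose item response functions (IRFs) are nonparametric, monotone and additive. They found that it could be fitted without a **Q**-matrix and still recover interpretable attributes. Their identifiability result concerns a step-function approximation with fixed knots. They conjectured that their sieve marginal maximum likelihood estimator (SMMLE) is consistent when the sample and the test both grow.

Existing theory does not cover this setting. Douglas (1997, 2001) and He (2024) treat nonparametric IRFs with one attribute. Wu et al. (2026) obtain local identifiability of parametric partial-mastery models with a known **Q**-matrix containing pure items. Cui and Xu (2026) allow an unknown latent distribution, but assume a known link and identify the loadings only up to rotation. In nonlinear factor analysis, rotation is usually removed by anchor variables (Moran et al., 2022; Xu et al., 2023) or by linear independence of first and second derivatives (Bodelet and Shan, 2020; Lachapelle et al., 2023). The latter condition excludes linear IRFs. The closest estimation result is that of Bodelet and Shan (2020). For independent factors, they bound the error of the *fitted means* by essentially the first two terms above. Fitted means are unchanged by rotation, so such a bound does not by itself measure any attribute.

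This paper shows that the bounded mastery scale resolves the rotation, and gives the statistical cost of doing so. Theorem 1 bounds the distance between two exploratory models by the distance between their response distributions. Theorem 2, the main result, gives the minimax rate. It extends the principle of Stone (1985), that additive models have one-dimensional rates, to covariates that are latent, dependent and unanchored. Theorem 3 proves the conjectured consistency of the SMMLE over regular models.

The idea that a product support identifies a mixture is known for linear and polynomial maps (Cruces, 2010; Ahuja et al., 2023). The difficulty here is quantitative. The edges of the attribute cube determine the model, but data approach those edges at a rate that deteriorates with the dimension. We show that additivity allows the edges to be recovered from the facets at a dimension-free rate. A local entropy bound then gives the exact exponent.

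Section 2 presents two examples. Section 3 states the model and the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2. Motivating examples

### 2.1 A nonlinear rotation

Take two attributes and let
$$\pi^0_j(u)=a_ju_1+(1-a_j)u_2,\qquad a_j=3/4\ \ (j\text{ odd}),\quad a_j=1/4\ \ (j\text{ even}).\tag{1}$$
If $\beta(0)=\beta(1)=0$ and $|\beta'|\le1/8$, then $\pi^0(v_1,v_2+\beta(v_1))$ is another GaPM-CDM. Its second attribute mixes the two original ones. Away from the boundary of the square, both models produce the same vectors of response probabilities. If the copula is unknown, the evidence must come from respondents near the boundary. This is the source of the third term in the rate.

### 2.2 Continuity is not enough

Use the form (1) with $a_j$ alternating between $1/6$ and $1/3$, and independent uniform attributes. Put $w=\mathbb 1(v_1\ge1/2)$. The map $v\mapsto(2v_1-w,(w+v_2)/2)$ preserves the uniform distribution and turns the IRFs into
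$$\Big(2a_jv_1+\frac{1-3a_j}{2}\,w\Big)+\frac{1-a_j}{2}\,v_2 .$$
These are additive and monotone. Replacing the jump by a ramp of width $\epsilon$ gives a GaPM-CDM with continuous IRFs. The laws of the two samples are within total variation $N\epsilon$, for every $J$. Yet half of the items have weights that differ by a fixed amount under either labeling. Hence no estimator is uniformly consistent over all continuous GaPM-CDMs, and some regularity must be imposed.

## 3. The Exploratory GaPM-CDM

### 3.1 Model Specification

Respondents are independent. Each has an attribute vector $U\in[0,1]^K$ with law $\mu$, whose marginals are uniform. Given $U=u$, the responses $Y_1,\dots,Y_J$ are independent Bernoulli variables with means
$$\pi_j(u)=\gamma_j+\sum_{k=1}^Kf_{jk}(u_k)\in[0,1],\qquad f_{jk}(0)=0 .\tag{2}$$
The GaPM-CDM has $\gamma_j=0$, weights $\alpha_{jk}=f_{jk}(1)$ summing to one over $k$, and a Gaussian copula. Model (2) also permits guessing, slipping and other copulas.

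For $x\in\mathbb R^J$, write $\|x\|^2=J^{-1}\sum_jx_j^2$, with inner product $\langle\cdot,\cdot\rangle$. On the attribute space, $|\cdot|$ is the Euclidean norm and vol is Lebesgue measure. Fix $s\in(1,2]$, $\lambda\in(0,1]$, $M\ge10$ and $\bar K\ge2$.

**Condition 1 (Smoothness).** $0\le f_{jk}'\le M$ and $|f'_{jk}(t)-f'_{jk}(t')|\le M|t-t'|^{s-1}$.

**Condition 2 (Separation).** $\|\pi(u)-\pi(u')\|\ge|u-u'|/M$ for all $u,u'$.

**Condition 3 (Coverage).** $\mathrm{vol}(E)\le M\mu(E)^\lambda$ for all Borel sets $E\subset[0,1]^K$.

Let $\mathcal M$ be the class of models with $1\le K\le\bar K$ satisfying these conditions. Constants $c,C>0$ may change from line to line. They depend only on the fixed quantities above and those fixed in each statement, never on $N$ or $J$.

**Remark 1 (Comments on the conditions).** Condition 2 says that the test could distinguish attribute profiles if its items were known. For linear IRFs it is the usual lower bound on the smallest singular value of the loading matrix. Every item may load on every attribute.

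Condition 3 holds with $\lambda=1$ for densities bounded below. For a Gaussian copula it holds, with a suitable constant, for every $\lambda<\lambda_{\min}(\Sigma)$. Indeed, Hölder's inequality gives
$$\mathrm{vol}(E)\le\mu(E)^\lambda\Big\{\int(d\,\mathrm{vol}/d\mu)^{1/(1-\lambda)}d\mu\Big\}^{1-\lambda}.$$
In normal scores, the integral is finite when $I-\lambda\Sigma^{-1}$ is positive definite. It is uniformly bounded over $\lambda_{\min}(\Sigma)\ge\lambda_0>\lambda$.

### 3.2 Identifiability

For two laws on $\{0,1\}^J$, let $H^2(P,\tilde P)=\sum_y\{P(y)^{1/2}-\tilde P(y)^{1/2}\}^2$. Let $F_\mu$ denote the distribution function of $\mu$.

**Theorem 1.** *Let $J\ge2$, and let two models in $\mathcal M$ have response laws at Hellinger distance $H$. Put*
$$\rho=\sqrt{\log J/J}+H+H^{2\lambda s/(s+1)} .$$
*If $\rho\le c$, the models have the same number of attributes and, after relabeling,*
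$$\sup_u\|\pi(u)-\tilde\pi(u)\|+\sup_u|F_\mu(u)-F_{\tilde\mu}(u)|\le C\rho .$$

In particular, a long test identifies $K$ exactly. It identifies the IRFs and the copula to within $C\sqrt{\log J/J}$.

### 3.3 Estimation

An estimator consists of a dimension $\hat K$, IRFs $\hat\pi$, and a scoring rule $\hat U:\{0,1\}^J\to[0,1]^{\hat K}$. Its loss $\mathcal L$ is infinite if $\hat K\ne K$. Otherwise $\mathcal L$ is the minimum, over relabelings of the attributes, of
$$\Big(\int\|\hat\pi-\pi\|^2d\mu\Big)^{1/2}+\sup_u\Big(\mathbb E\big[|\hat U(Y)-u|^2\mid U=u\big]\Big)^{1/2}.$$
The expectation is over a new respondent, with the estimator held fixed.

**Theorem 2.** *(a) For every $\lambda'\in(0,\lambda)$ there is an estimator such that, under every model in $\mathcal M$, with probability at least $1-C/\min(N,J)$,*
$$\mathcal L\le C\Big(\sqrt{\log J/J}+N^{-s/(2s+1)}+N^{-\lambda's/(s+1)}\Big).$$

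*(b) Let $N\ge C$ and $J\ge2$. For every estimator there is a model in $\mathcal M$ under which, with probability at least $c$,*
$$\mathcal L\ge c\Big(J^{-1/2}+N^{-s/(2s+1)}+N^{-\lambda s/(s+1)}\Big).$$
*This model can be chosen with $\gamma_j=0$ and weights summing to one.*

The estimator first projects the responses onto a fixed number of principal components. It selects an additive image of a cube that covers the projected data, using pairwise comparisons in the spirit of Birgé (1983). It then converts the fitted coordinates to ranks and regresses the items on them, as Ramsay (1991) did for one attribute.

**Remark 2 (Confirmatory versus exploratory settings).** Suppose each attribute has a known group of pure items, forming a fixed fraction of the test, whose mean IRF has slope bounded below. The group means can then replace Steps 1 and 2 of Section C, and the third term disappears for every copula. The third term is therefore the price of exploration.

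For $\lambda>(s+1)/(2s+1)$, exploration costs nothing in rate, apart from the logarithm. For $s=2$, this includes all Gaussian copulas with $\lambda_{\min}(\Sigma)>3/5$. Below the threshold, exploration on a long test is polynomially harder.

We now turn to the SMMLE. Let $\lambda<\lambda_0\le1$, and let $\mathcal G$ be the class of GaPM-CDMs with $K\le\bar K$ that satisfy Conditions 1 and 2 and $\lambda_{\min}(\Sigma)\ge\lambda_0$. Let $I_L$ denote linear interpolation of each $f_{jk}$ at $L$ equally spaced inner knots and the endpoints. The restricted SMMLE maximizes the marginal likelihood over the compact set
$$\{(K',I_L\pi',\Sigma'):(K',\pi',\Sigma')\in\mathcal G\}.$$

**Theorem 3.** *Suppose the true model is in $\mathcal G$, $J\to\infty$, and*
$$h^2:=JL\log(NJ)/N+JL^{-s}\to0 .$$
*Then $\mathbb P(\hat K=K)\to1$ and, after relabeling,*
$$\sup_u\|\hat\pi(u)-\pi(u)\|+\max_{k,l}|\hat\sigma_{kl}-\sigma_{kl}|=O_P\Big(\sqrt{\log J/J}+h+h^{2\lambda s/(s+1)}\Big).$$

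**Remark 3 (Knots, dimension and Q-matrix).** The choice $L\asymp J$ discussed by Cárdenas-Hurtado et al. is consistent when $J^2\log N=o(N)$. No penalty on $K$ is needed, because Condition 2 prevents a superfluous attribute from imitating a smaller model. Since $\alpha_{jk}=\pi_j(e_k)$, with $e_k$ the $k$th unit vector, the weights converge in mean square over items. If the nonzero weights are bounded below, thresholding recovers all but a vanishing fraction of the **Q**-matrix.

## 4. Discussions

The exploratory GaPM-CDM needs no rotation criterion. Under Conditions 1–3, the respondents near the limits of the mastery scales fix the attributes. Theorem 2 shows when there are enough of them to match a confirmatory analysis.

Several limits remain. The constants are not explicit and may grow quickly with $\bar K$. The estimator in Theorem 2 uses the parameters of the class and is not computationally practical. We do not claim that the rate in Theorem 3 is optimal. The third lower bound uses non-Gaussian copulas, so a known Gaussian form may permit faster rates under strong correlation. Infinite slopes at the endpoints and interactions among attributes are not covered.

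---

# Supplementary Material

Besides the Hoeffding and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, we use four standard facts.

- **(F1)** An $n\times J$ matrix with independent centered entries bounded by one has operator norm at most $C(\sqrt n+\sqrt J)$, with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5).
- **(F2)** If $\bar Z$ is the mean of $n$ i.i.d. variables in $[0,1]$, then $\mathbb EZ\le2\bar Z+2x/n$ with probability at least $1-e^{-x}$ (Chernoff's bound).
- **(F3)** The class $\mathcal F_K$ of single IRFs satisfying (2) and Condition 1 contains a sup-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-1/s}$, for $\epsilon\le1$ (Kolmogorov and Tikhomirov, 1959).
- **(F4)** Suppose $P_0,\dots,P_B$, $B\ge2$, have parameters at pairwise semi-distance at least $2r$, and $\mathrm{KL}(P_i,P_0)\le(\log B)/10$. Then every estimator errs by at least $r$ with probability at least $c$ under some $P_i$ (Tsybakov, 2009, Theorem 2.5).

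## A. Geometry of additive images of the cube

### A1. Canonical form

Let $\mathcal H$ be a Hilbert space with a distinguished unit vector $\mathbf 1$. Let $\mathcal C$ be the class of maps
$$\phi(u)=a+\sum_{k=1}^KA_k(u_k),\qquad u\in[0,1]^K,\quad1\le K\le\bar K,\quad A_k(0)=0,$$
with the following properties, for a constant $M_1$:

1. $\|a\|$, $\sup\|A_k'\|$ and the $(s-1)$-Hölder constant of $A_k'$ are at most $M_1$.
2. $\|\phi(u)-\phi(u')\|\ge|u-u'|/M_1$.
3. $\langle\mathbf 1,A_k(t)\rangle=\alpha_kt$ for some $\alpha_k\ge1/M_1$.

Every model in $\mathcal M$ gives such a map. Take $\mathcal H=\mathbb R^J$, $\mathbf 1=(1,\dots,1)$ and $f_k=(f_{jk})_j$. Conditions 1 and 2 give
$$M\ge\langle\mathbf 1,f_k'\rangle\ge\|f_k'\|^2/M\ge M^{-3}.$$
Thus $\tau_k(t)=\langle\mathbf 1,f_k(t)\rangle/\langle\mathbf 1,f_k(1)\rangle$ is a bijection of $[0,1]$ with a Hölder derivative in $[M^{-4},M^4]$. With $\tau=(\tau_1,\dots,\tau_K)$, the *canonical form* $\pi\circ\tau^{-1}$ belongs to $\mathcal C$ for a suitable $M_1$. We take $M_1\ge M$ large enough that this also holds with $2M$ in place of $M$ in Condition 2. The law of $\tau(U)$ satisfies Condition 3 with another constant.

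Write $S_\phi$ for the image of $\phi$. Define the *missed volumes*
$$V_t(\phi,\psi)=\mathrm{vol}\{u:\mathrm{dist}(\phi(u),S_\psi)>t\},\qquad\bar V_t(\phi,\psi)=V_t(\phi,\psi)+V_t(\psi,\phi).$$
Put $D(\phi,\psi)=1$ if the dimensions differ. Otherwise let $D(\phi,\psi)$ be the smaller of $1$ and the minimum of $\sup\|\phi-\psi\|$ over relabelings. Throughout, $\theta=1+1/s$.

**Proposition A1 (Stability).** *There is $c>0$, independent of $\mathcal H$, such that all $\phi,\psi\in\mathcal C$ satisfy*
$$\bar V_{cD}(\phi,\psi)\ge cD^\theta,\qquad D=D(\phi,\psi).$$

**Proposition A2 (Local entropy).** *Suppose $\dim\mathcal H\le m$. For each $\eta\in(0,1)$ there are $\eta'\in(0,\eta)$ and $C$ with the following property. For all $\phi\in\mathcal C$, $D\in(0,1]$ and $v>0$, the family*
$$\{S_\psi:\ \psi\in\mathcal C,\ D(\phi,\psi)\le D,\ \bar V_{\eta'D}(\phi,\psi)\le v\}$$
*has an $\eta D$-net in Hausdorff distance of log-cardinality at most $C(1+v/D^\theta)\log(2/D)$.*

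We will use an interpolation inequality. Let $\mathcal E$ be an additive map whose component derivatives have Hölder constant at most $2M_1$. If $\sup\|\mathcal E\|\le D\le1$, then
$$\|\mathcal E(u)-\mathcal E(u')\|\le CD^{1-1/s}|u-u'| .\tag{A.1}$$
To see this, compare each derivative with a difference quotient of step $D^{1/s}/2$.

Let $G(u)z=\sum_kz_kA_k'(u_k)$. Property 2 gives $\|G(u)z\|\ge|z|/M_1$ at interior points, and hence at all points by continuity.

### A2. Maps that are far apart

**Lemma A1.** *For each $D_0>0$ there is $c>0$ such that $D(\phi,\psi)\ge D_0$ implies $\bar V_c(\phi,\psi)\ge c$.*

*Proof.* Otherwise there are pairs with $D(\phi_n,\psi_n)\ge D_0$ and $\bar V_{1/n}(\phi_n,\psi_n)<1/n$. We may assume that their dimensions $K,K'$ do not depend on $n$.

For each pair, list $\mathbf 1$, the two intercepts, and the component derivatives at the rational points, in a fixed order. Gram–Schmidt embeds their closed span isometrically in $\ell^2$, with the $i$th vector supported on the first $i$ coordinates. By Hölder continuity, all derivative values have uniformly small tails. They therefore lie in one compact subset of $\ell^2$.

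By Arzelà–Ascoli, a subsequence converges in $C^1$ to maps $\phi,\psi\in\mathcal C$ with $D(\phi,\psi)\ge D_0$. Their images coincide. Indeed, a point of one image outside the other would keep a missed volume bounded away from zero along the sequence.

Since $\phi$ is $C^1$ and bi-Lipschitz, the tangent cone of $S_\phi$ at $\phi(u)$ is
$$\{G(u)z:\ z_k\ge0\text{ if }u_k=0,\ \ z_k\le0\text{ if }u_k=1\}.$$
Its span has dimension $K$. The largest subspace it contains has dimension equal to the number of coordinates of $u$ in $(0,1)$. Hence $K=K'$, and the homeomorphism $\psi^{-1}\circ\phi$ preserves that number.

This homeomorphism fixes $0$, because $\phi(0)$ and $\psi(0)$ are each the unique minimizer of $\langle\mathbf 1,\cdot\rangle$ on the common image. It therefore permutes the edges of the cube at $0$. After relabeling, corresponding components have the same image. Property 3 gives them the same parametrization. Thus $D(\phi,\psi)=0$, a contradiction. ∎

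### A3. Maps that are close

Let $\phi,\psi\in\mathcal C$ have the same dimension, and suppose $\mathcal E=\psi-\phi$ satisfies $\sup\|\mathcal E\|\le D$. Write
$$\mathcal E(u)=\mathcal E(0)+\sum_kE_k(u_k),\qquad\langle\mathbf 1,E_k(t)\rangle=b_kt .$$
Then $\|E_k\|\le2D$ and $|b_k|\le2D$.

We may assume $K\ge2$. If $K=1$, replace the maps by $(\phi(u),z)$ and $(\psi(u),z)$, with $z\in[0,1]$, and replace $\mathbf 1$ by $(\mathbf 1,1)/\sqrt2$. This changes neither $\mathcal E$ nor the missed volumes, and at most doubles $M_1$.

Let $T_l(u)=\mathrm{span}\{A'_r(u_r):r\ne l\}$. In this subsection and the next, constants in $O(\cdot)$ do not depend on $\eta$ or $\eta'$.

**Lemma A2.** *For each $\eta\in(0,1)$ there are $\eta'\in(0,\eta)$ and $D_0\in(0,1)$ such that the following holds for $D\le D_0$. Suppose $u_l\in\{0,1\}$ and $\mathrm{dist}(\mathcal E(u),T_l(u))>\eta D$. For $k\ne l$, let*
$$R=\{x\in[0,1]^K:\ |x_l-u_l|\le\eta'D,\ \ |x_k-u_k|\le\eta'D^{1/s},\ \ x_r=u_r\ (r\ne k,l)\}.$$
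*Then either $\mathrm{dist}(\phi(x),S_\psi)>\eta'D$ throughout $R$, or $\mathrm{dist}(\psi(x),S_\phi)>\eta'D$ throughout $R$.*

*Proof.* Otherwise there are $x,y\in R$ and $x',y'\in[0,1]^K$ with
$$\|\phi(x)-\psi(x')\|\le\eta'D,\qquad\|\psi(y)-\phi(y')\|\le\eta'D .$$
Property 2 gives $|x-x'|,|y-y'|\le2M_1D$. All four points are therefore within $O(\eta'D^{1/s}+D)$ of $u$.

By (A.1), the values of $\mathcal E$ at these points differ from $\mathcal E(u)$ by $O(\eta'D+D^{2-1/s})$. Linearizing $\phi(x)-\phi(x')$ and $\phi(y')-\phi(y)$ with $G(u)$ costs $O(D^{2-1/s})$. If $D_0^{1-1/s}\le\eta'$, it follows that
$$\mathcal E(u)=G(u)(x-x')+O(\eta'D)=G(u)(y'-y)+O(\eta'D).$$
Hence $x-x'$ and $y'-y$ differ by $O(\eta'D)$.

If $u_l=0$, then $(x-x')_l\le\eta'D$ and $(y'-y)_l\ge-\eta'D$. So both are $O(\eta'D)$. The case $u_l=1$ is symmetric. Thus $\mathrm{dist}(\mathcal E(u),T_l(u))=O(\eta'D)$, which is a contradiction if $\eta'$ is a small enough multiple of $\eta$. ∎

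Fix $\eta,\eta'$ and $D\le D_0$ as in the lemma, and put $\sigma=\eta^{1/(s-1)}\le\eta$. For $k\ne l$, $t\in[0,1]$ and $b\in\{0,1\}$, define the *slice*
$$\Gamma(k,t;l,b)=\{u:\ u_k=t,\ u_l=b,\ u_r\in[0,\sigma]\ (r\ne k,l)\}.$$
A point of this slice is *good* if $\mathrm{dist}(\mathcal E(u),T_l(u))\le\eta D$. The slice is *good* if its good points form more than half of its $(K-2)$-dimensional measure, and *bad* otherwise. For $K=2$ a slice is a single point.

Each rectangle $R$ has area at least $\eta'^2D^\theta$. Lemma A2 and Fubini's theorem give the following, with $c_\eta=\sigma^{K-2}\eta'^2/2$.

> **(A.2)** If $\Gamma(k,t;l,b)$ is bad, the slab $\{|u_k-t|\le\eta'D^{1/s}\}$ contributes at least $c_\eta D^\theta$ to $\bar V_{\eta'D}(\phi,\psi)$.

We also need two consequences of the lower bound on $G$.

- **(L1)** Suppose $\|x\|=O(D)$, $\mathrm{dist}(x,T_l(u))=O(\eta D)$ and $\max_r|u_r-u_r^\circ|\le\sigma$. Then $\mathrm{dist}(x,T_l(u^\circ))=O(\eta D)$. This holds because the projection of $x$ has coefficients $O(D)$, and $G(u)-G(u^\circ)=O(\eta)$.
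- **(L2)** Suppose $x$ is within $\epsilon$ of $T_l(u)$ for every $l$ in a nonempty set $\Lambda$. Then $x=G(u)z+O(\epsilon)$ for some $z$ vanishing on $\Lambda$. This holds because the coefficient vectors of the projections differ by $O(\epsilon)$.

Call $t$ *regular for $k$* if $\Gamma(k,t;l,0)$ is good for every $l\ne k$.

**Lemma A3.** *If $t,t'$ are regular for $k$ and $|t-t'|\le\sigma$, then $E_k(t)-E_k(t')=O(\eta D)$.*

*Proof.* Fix $l\ne k$. The slices $\Gamma(k,t;l,0)$ and $\Gamma(k,t';l,0)$ contain good points $u,u'$ that differ only in coordinate $k$. By additivity, $E_k(t)-E_k(t')=\mathcal E(u)-\mathcal E(u')$. By (L1), this vector is within $O(\eta D)$ of $T_l(te_k)$.

As this holds for every $l\ne k$, (L2) gives $E_k(t)-E_k(t')=zA_k'(t)+O(\eta D)$ for a scalar $z$. Taking the inner product with $\mathbf 1$ yields $z\alpha_k=b_k(t-t')+O(\eta D)=O(\eta D)$. ∎

### A4. Proofs of the propositions

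*Proof of Proposition A1.* Suppose $0<D=D(\phi,\psi)\le D_0$, and use a labeling with $\sup\|\mathcal E\|=D$. We show that some slice is bad if $\eta$ is a small enough constant.

Assume that all slices are good. Lemma A3 with $t'=0$ gives $E_r=O(\eta D)$ on $[0,\sigma]$ for every $r$. Hence, on $\Gamma(k,t;l,b)$,
$$\mathcal E(u)=\mathcal E(0)+E_k(t)+E_l(b)+O(\eta D).$$
We apply this at good points of three kinds of slices.

1. The slices with $t=b=0$ and (L1) put $\mathcal E(0)$ within $O(\eta D)$ of $T_l(0)$ for every $l$. By (L2), $\mathcal E(0)=O(\eta D)$.
2. The slices with $b=0$ now put $E_k(t)$ within $O(\eta D)$ of $T_l(te_k)$ for every $l\ne k$. Therefore
$$E_k(t)=z_k(t)A_k'(t)+O(\eta D),\qquad\alpha_kz_k(t)=b_kt+O(\eta D).$$
3. A slice $\Gamma(l,0;k,1)$ puts $E_k(1)$ within $O(\eta D)$ of $T_k(e_k)$. So $z_k(1)=O(\eta D)$, and thus $b_k=O(\eta D)$.

Together these give $D=\sup\|\mathcal E\|=O(\eta D)$, which is false for small $\eta$. Fix such an $\eta$. Then some slice is bad, and (A.2) proves the claim for $D\le D_0$. Lemma A1 covers $D>D_0$. ∎

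*Proof of Proposition A2.* For $D>D_0$, the whole class has an $\eta D_0$-net of bounded size, by Arzelà–Ascoli. Suppose $D\le D_0$, and label each $\psi$ so that $\sup\|\psi-\phi\|\le D$.

Divide $[0,1]$ into equal *cells* of length between $\eta'D^{1/s}/2$ and $\eta'D^{1/s}$. Call a cell *exceptional for $k$* if it contains a point that is not regular for $k$. Choose one such point in each exceptional cell. The corresponding slabs in (A.2) have bounded overlap, so there are at most $Cv/D^\theta$ exceptional cells.

Separately, divide $[0,1]$ into $\lceil1/\sigma\rceil$ equal *blocks*. By (A.1), $E_k$ varies by $O(\eta D)$ on each cell. By Lemma A3, it varies by $O(\eta D)$ on the part of each block outside the exceptional cells.

Thus $\psi$ is determined up to $O(\eta D)$ by the lists of exceptional cells and by $C(1+v/D^\theta)$ vectors. These vectors are $\mathcal E(0)$ and one value of $E_k$ for each exceptional cell and each block. Each can be rounded to an $\eta D$-net of the ball of radius $2D$ in $\mathcal H$, and that net has bounded size. Naming a cell costs $C\log(2/D)$ in log-cardinality. Finally, replace $\eta$ by a small multiple of itself. ∎

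## B. Proof of Theorem 1

Let $\phi=\pi\circ\tau^{-1}$ and $\psi=\tilde\pi\circ\tilde\tau^{-1}$ be the canonical forms. Choose a $J^{-1}$-net $\mathcal X\subset S_\phi\cup S_\psi$ with at most $CJ^{\bar K}$ points. Let $\hat x(y)$ be a point of $\mathcal X$ nearest to $y$.

Suppose a respondent has mean response vector $x\in S_\phi\cup S_\psi$, and let $x^\circ\in\mathcal X$ be within $J^{-1}$ of $x$. Then
$$\|\hat x-x^\circ\|^2\le2\langle\hat x-x^\circ,Y-x^\circ\rangle .$$
For a fixed unit vector $z$, Hoeffding's inequality gives $\mathbb P(\langle z,Y-x\rangle>t)\le e^{-2Jt^2}$. A union bound over $\mathcal X$ shows that
$$\mathbb P(\|\hat x(Y)-x\|>\delta)\le J^{-2/\lambda},\qquad\delta=C\sqrt{\log J/J}.\tag{B.1}$$

Let $E=\{y:\mathrm{dist}(\hat x(y),S_\psi)>\delta\}$. By (B.1),
$$\tilde P(E)\le J^{-2/\lambda},\qquad P(E)\ge\tfrac12\,\mu\{u:\mathrm{dist}(\pi(u),S_\psi)>2\delta\}.$$
Also $P(E)\le2\tilde P(E)+2H^2$. Condition 3 and the same argument with the models exchanged give
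$$\bar V_{2\delta}(\phi,\psi)\le C(H^{2\lambda}+J^{-2}).$$
By Proposition A1, $D=D(\phi,\psi)$ satisfies either $cD\le2\delta$ or $cD^\theta\le C(H^{2\lambda}+J^{-2})$. In both cases $D\le C\rho$. For small $\rho$, the dimensions therefore agree, and we relabel so that $\sup\|\phi-\psi\|\le C\rho$.

Let $\hat T(y)$ minimize $\|\hat x(y)-\phi(t)\|$ over $t$. Except with probability $J^{-2/\lambda}$, it is within $C\rho$ of $\tau(U)$ under the first model and of $\tilde\tau(\tilde U)$ under the second. Its two laws differ by at most $H$ in total variation.

The distribution functions of $\tau(U)$ and $\tilde\tau(\tilde U)$ are Lipschitz, so they differ uniformly by at most $C\rho$. Their marginals are $\tau_k^{-1}$ and $\tilde\tau_k^{-1}$. Hence $\sup|\tau-\tilde\tau|\le C\rho$. Composing with $\tau$ and $\tilde\tau$ proves both bounds. ∎

## C. Proof of Theorem 2(a)

Put
$$\zeta=\tfrac12(1-\lambda'/\lambda),\qquad A=\lceil2/\lambda'\rceil,\qquad n=\min(\lfloor N/2\rfloor,J^A).$$
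We use two disjoint subsamples of size $n$. It suffices to prove the bound with $n$ in place of $N$, because for $n=J^A$ the first term dominates. We may assume that $n$ and $J$ exceed any given constant. Each event discarded below has probability at most $C/\min(n,J)$.

### Step 1: Projection

Let $\hat{\mathcal H}$ be spanned by $\mathbf 1$ and the first $m-1$ right singular vectors of the first subsample's response matrix. The constant $m$ is chosen below. Let $\Pi$ be the orthogonal projection onto $\hat{\mathcal H}$.

Since $\|Y_i\|\le1$, every unit vector $z\perp\hat{\mathcal H}$ satisfies $n^{-1}\sum_i\langle z,Y_i\rangle^2\le1/m$. Applying (F1) to the noise matrix gives, for all such $z$ and large $n,J$,
$$n^{-1}\sum_i\langle z,\pi(U_i)\rangle^2\le4/m .$$

Partition the cube into subcubes of side $r$. By Condition 3, each has mass at least $4p:=(r^{\bar K}/M)^{1/\lambda}$. By (F2), each contains at least $np$ of the $U_i$. For each $z$, every subcube thus has a point with $|\langle z,\pi(u)\rangle|\le2(mp)^{-1/2}$. It follows that
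$$\sup_u\|(I-\Pi)\pi(u)\|\le2(mp)^{-1/2}+Cr .$$

Choose $r$ small and then $m$ large. By (A.1), $(I-\Pi)\pi$ then has Lipschitz constant at most $1/(2M)$. Since $\Pi\mathbf 1=\mathbf 1$, the map $\phi=\Pi\pi\circ\tau^{-1}$ belongs to the class $\mathcal C$ over $\hat{\mathcal H}$.

From now on, condition on the first subsample and let $i$ index the second. Put $T_i=\tau(U_i)$. Apply Hoeffding's inequality to an orthonormal basis of $\hat{\mathcal H}$. For $\delta=C\sqrt{\log J/J}$ and every $u$, it gives
$$\mathbb P\big(\|\Pi Y-\phi(\tau(u))\|>\delta\mid U=u\big)\le J^{-A-2}.\tag{C.1}$$
We may therefore assume that $\|\Pi Y_i-\phi(T_i)\|\le\delta$ for all $i$.

### Step 2: Resolving the rotation

Call $\psi\in\mathcal C$ *feasible* if $\mathrm{dist}(\Pi Y_i,S_\psi)\le\delta$ for all $i$. The true map $\phi$ is feasible.

Let $\bar D(\psi,\psi')$ be $D(\psi,\psi')$ rounded up to an integer power of two, with zero left unchanged. By Proposition A1, there is $\eta_0\in(0,1)$ with $\bar V_{\eta_0\bar D}\ge\eta_0\bar D^\theta$ for every pair. Let $\eta_{\ell+1}$ be the number $\eta'$ that Proposition A2 assigns to $\eta_\ell/4$. Set
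$$\ell^*=\lceil2/\zeta\rceil,\qquad\Delta=8\delta/\eta_{\ell^*}+n^{-\lambda'/\theta},$$
$$W(\psi,\psi')=\max_{0\le\ell\le\ell^*}n^{-\ell\zeta}\,V_{\eta_\ell\bar D(\psi,\psi')}(\psi,\psi').$$
Say that $\psi'$ *beats* $\psi$ if $\bar D(\psi,\psi')\ge\Delta$ and $W(\psi,\psi')\ge W(\psi',\psi)$. Informally, $\psi'$ is far from $\psi$ and has the smaller image.

Let $\hat\psi$ be any feasible map that no feasible map beats, and let $\hat K$ be its dimension. If there is no such map, choose arbitrarily. The sample space is finite, so these choices raise no measurability issue.

**Claim.** *Outside an event of probability $\exp(-cn^{2\zeta})$, no feasible map beats $\phi$.*

Suppose a feasible $\psi$ beats $\phi$, and write $D=\bar D(\phi,\psi)$. Then
$$W(\phi,\psi)\ge\tfrac12\bar V_{\eta_0D}(\phi,\psi)\ge\tfrac12\eta_0D^\theta\ge\frac{\eta_0}{2n}.$$
The term with $\ell=\ell^*$ is at most $n^{-2}$, so the maximum defining $W(\phi,\psi)$ is attained at some $\ell<\ell^*$. Let $\epsilon$ be the power of two with $\epsilon\le V_{\eta_\ell D}(\phi,\psi)<2\epsilon$. Then
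$$\epsilon\ge\eta_0D^\theta/4,\qquad\bar V_{\eta_{\ell+1}D}(\phi,\psi)\le2n^{(\ell+1)\zeta}W(\phi,\psi)\le4n^\zeta\epsilon .$$

By Proposition A2, $S_\psi$ is within Hausdorff distance $\eta_\ell D/4$ of a set $S^\circ$ from a list determined by $(\phi,D,\epsilon,\ell)$. This list has log-cardinality at most
$$Cn^\zeta(\epsilon/D^\theta)\log n .\tag{C.2}$$
The set $\{t:\mathrm{dist}(\phi(t),S^\circ)>\eta_\ell D/2\}$ has volume at least $\epsilon$. It contains no $T_i$, because feasibility gives
$$\mathrm{dist}(\phi(T_i),S^\circ)\le2\delta+\eta_\ell D/4\le\eta_\ell D/2 .$$

By Condition 3, a fixed set of volume at least $\epsilon$ contains no $T_i$ with probability at most $\exp(-cn\epsilon^{1/\lambda})$. Since $\epsilon\ge cD^\theta$ and $D^\theta\ge n^{-\lambda'}$,
$$n\epsilon^{1/\lambda}\ge c\,nD^{\theta/\lambda}(\epsilon/D^\theta)\ge c\,n^{2\zeta}(\epsilon/D^\theta).$$
This dominates (C.2). A union bound over the lists and over the $O(\log^2n)$ triples $(D,\epsilon,\ell)$ proves the claim.

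By the claim, an unbeaten feasible map exists. If $\bar D(\hat\psi,\phi)\ge\Delta$, one of $\hat\psi$ and $\phi$ would beat the other, which is impossible. Since $\Delta<1$, we conclude that $\hat K=K$ and, after relabeling the true attributes,
$$\sup\|\hat\psi-\phi\|\le\Delta .$$
The relabeling costs only a factor $\bar K!$ in the union bounds below.

### Step 3: Scoring

Let $\hat T(y)$ minimize $\|\Pi y-\hat\psi(t)\|$ over $t$. If $\|\Pi y-\phi(\tau(u))\|\le\delta$, property 2 gives $|\hat T(y)-\tau(u)|\le C\Delta$.

Let $\hat F_k$ be the empirical distribution function of the $\hat T_k(Y_i)$, and define $\hat U_k(y)=\hat F_k(\hat T_k(y))$. The variables $T_{ik}$ have the Lipschitz distribution function $\tau_k^{-1}$. Applying the DKW inequality to them gives
$$\sup|\hat F_k-\tau_k^{-1}|\le C\Delta',\qquad\Delta'=\Delta+\sqrt{\log n/n}.$$
Hence $|\hat U(y)-u|\le C\Delta'$ whenever $\|\Pi y-\phi(\tau(u))\|\le\delta$. By (C.1), the scoring part of the loss is at most $C\Delta'$. Also $\hat U_i:=\hat U(Y_i)$ is within $C\Delta'$ of $U_i$ for every $i$.

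### Step 4: Item response functions

Let $\epsilon_n=n^{-s/(2s+1)}$. By (F3), $\mathcal F_K$ contains an $\epsilon_n$-net $\mathcal F^\circ$ with $\log|\mathcal F^\circ|\le Cn\epsilon_n^2$. Let $\hat\pi_j$ minimize $\sum_i\{Y_{ij}-f(\hat U_i)\}^2$ over $f\in\mathcal F^\circ$. Let $\pi_j^\circ\in\mathcal F^\circ$ be within $\epsilon_n$ of $\pi_j$.

Give $n\times J$ arrays the root mean square norm $\|\cdot\|_*$, and put
$$Z_{ij}=(\hat\pi_j-\pi_j^\circ)(\hat U_i),\qquad R_{ij}=\pi_j(U_i)-\pi_j^\circ(\hat U_i),\qquad\Xi_{ij}=Y_{ij}-\pi_j(U_i).$$
Least squares gives $\|Z\|_*^2\le2\langle Z,R+\Xi\rangle_*$. Step 3 gives $\|R\|_*\le\epsilon_n+C\Delta'$.

The scores $\hat U_i$ depend on $\Xi$, but they lie on the grid $\{0,1/n,\dots,1\}^K$. Thus $Z$ belongs to a fixed collection of at most $\bar K!\,|\mathcal F^\circ|^J(n+1)^{nK}$ arrays. A similar count is used by Bodelet and Shan (2020). Conditionally on the $U_i$, Hoeffding's inequality and a union bound give
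$$\langle Z,\Xi\rangle_*\le C\|Z\|_*\big(\epsilon_n+\sqrt{\log n/J}\big).$$
Since $\log n\le A\log J$, we obtain $\|Z\|_*\le C(\epsilon_n+\Delta')$. By the Lipschitz property, the same bound holds with $U_i$ in place of $\hat U_i$.

Finally, (F2) gives, simultaneously for all $f,g\in\mathcal F^\circ$,
$$\int(f-g)^2d\mu\le\frac2n\sum_i(f-g)^2(U_i)+C\epsilon_n^2 .$$
Apply this to $\hat\pi_j,\pi_j^\circ$ and average over $j$. The IRF part of the loss is at most $C(\epsilon_n+\Delta')$. As $\sqrt{\log n/n}\le C\epsilon_n$, this proves part (a). ∎

## D. Proof of Theorem 2(b)

It suffices to prove each of the three lower bounds separately. We use the model $\pi^0$ in (1), which satisfies $\|\pi^0(u)-\pi^0(u')\|\ge|u-u'|/(2\sqrt3)$.

Suppose we add to each $f_{j1}$ a function that vanishes at both endpoints and has derivative at most $1/8$ in absolute value, with Hölder constant at most one. The weights are unchanged, and Conditions 1 and 2 still hold.

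**The term $J^{-1/2}$.** Take independent attributes. The response laws at $u=(1/4,3/4)$ and $u+(J^{-1/2}/10,0)$ have Kullback–Leibler divergence below $1/2$. Their total variation distance is therefore at most $1/2$. Under either labeling, every scoring rule has root mean squared error at least $cJ^{-1/2}$ at one of these points.

**The term $N^{-s/(2s+1)}$.** Take independent attributes and reveal them to the estimator. Put $r=N^{-1/(2s+1)}$. Place $B\asymp1/r$ disjoint smooth bumps of width $r$ and height $c_1r^s$ in $[1/4,3/4]$. For each item, add an arbitrary subset of these bumps to $f_{j1}$.

The Varshamov–Gilbert bound gives $2^{JB/8}$ such models at pairwise $L^2$ distance at least $cc_1r^s$. Exchanging the two labels moves any of them a constant distance from all of them, so the separation survives relabeling.

Where the bumps are nonzero, the probabilities are bounded away from zero and one. The divergence from $\pi^0$ is therefore at most $Cc_1^2NJr^{2s}\le Cc_1^2JB$. For small $c_1$, (F4) gives the bound.

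**The term $N^{-\lambda s/(s+1)}$.** Let $b$ be smooth and supported in $[0,1]$, with $b(1-t)=-b(t)$ and $\max b=1$. For a small $c_1$, put
$$r=\tfrac18N^{-\lambda/(s+1)},\qquad\kappa=c_1r^s,\qquad\beta(t)=\kappa\,b\big((t-\tfrac18)/r\big).$$
Let $\Lambda=[\tfrac18,\tfrac18+r]$ and $w=\int|\beta|\le N^{-\lambda}/8$. Define $\Psi(v)=(v_1,v_2+\beta(v_1))$ and $\pi^1=\pi^0\circ\Psi$. This is a perturbation of the permitted kind.

Let $\beta_+$ and $\beta_-$ be the positive and negative parts of $\beta$. Define a law $\nu_0$ with $U_1$ uniform as follows.

- Given $U_1\in\Lambda$, let $U_2$ be uniform on $[\beta_+(U_1),1-\beta_-(U_1)]$. Then $U_2-\beta(U_1)$ is uniform on $[\beta_-(U_1),1-\beta_+(U_1)]$. By antisymmetry of $b$, both have the same density $g\le2$ conditionally on the event $\{U_1\in\Lambda\}$.
- Given $U_1\notin\Lambda$, let $U_2$ have density $(1-rg)/(1-r)$.

Both $\nu_0$ and its image $\nu_1$ under $\Psi^{-1}$ are then supported on the square and have uniform marginals. Each has density at least $3/4$ outside a set of area $w$.

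Put $p=N^{\lambda-1}$ and $\mu_i=(1-p)\nu_i+p\,\mathrm{vol}$. Condition 3 holds, because $w^{1-\lambda}p^{-\lambda}\le1$ and so
$$\mathrm{vol}(E)\le\tfrac43\mu_i(E)+\min\{w,\mu_i(E)/p\}\le3\mu_i(E)^\lambda .$$

The shear $\Psi$ preserves area. Hence $\mu_0$ and the image of $\mu_1$ under $\Psi$ are at total variation distance $pw\le1/(8N)$. The laws of the samples from $(\pi^0,\mu_0)$ and $(\pi^1,\mu_1)$ are therefore within $1/8$.

Choose $t$ with $\beta(t)=\kappa$. Let $v=(t,3/4)$ and $u=\Psi(v)$. A respondent at $v$ in the second model has the same response law as a respondent at $u$ in the first. But $|u-v|=\kappa$, and exchanging the labels of one point increases this distance. No scoring rule has error below $\kappa/2$ in both models. Thus $\mathcal L\ge\kappa/2$ with probability at least $7/16$ under one of them. ∎

## E. Proof of Theorem 3

By Remark 1, $\mathcal G\subset\mathcal M$ after enlarging $M$.

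**Approximation.** Take any model in $\mathcal G$. Then $|\pi_j-I_L\pi_j|\le CL^{-s}$. Let $w(u)$ be the smallest distance from a coordinate of $u$ to a knot, divided by the knot spacing. Monotonicity gives
$$I_L\pi_j\ge w\pi_j,\qquad1-I_L\pi_j\ge w(1-\pi_j).$$
For $x>y>0$, we have $x\log(x/y)\le(x-y)\{1+\log(x/y)\}$. The divergence between the two Bernoulli laws is therefore at most $CL^{-s}\{1+\log(1/w)\}$. Uniform marginals give $\mathbb E\log(1/w(U))\le C$. Hence
$$H^2(P_{\pi,\Sigma},P_{I_L\pi,\Sigma})\le\mathrm{KL}(P_{\pi,\Sigma},P_{I_L\pi,\Sigma})\le CJL^{-s}.\tag{E.1}$$

**Likelihood.** We use the bracketing argument of Wong and Shen (1995). Divide the knot values and correlations into cells of side $\epsilon=(NJ)^{-2}$. There are at most $\exp\{CJL\log(NJ)\}$ cells. Let $\bar p$ be the pointwise supremum of the response laws in one cell.

Within a cell, each IRF varies by at most $\bar K\epsilon$. Since $\lambda_{\min}(\Sigma)\ge\lambda_0$, the supremum of the normal densities integrates to at most $1+C\epsilon$. Therefore
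$$\sum_y\bar p(y)\le(1+2\bar K\epsilon)^J(1+C\epsilon)\le1+CN^{-2}.$$

Let $p_0$ be the true law. If the cell contains a law $p$ with $H^2(p,p_0)\ge t$, Cauchy–Schwarz gives $\sum_y(\bar pp_0)^{1/2}\le1-t/2+C/N$. Markov's inequality and a union bound then give
$$\mathbb P\Big(\exists\,p:\ H^2(p,p_0)\ge t,\ \prod_i\frac{p(Y_i)}{p_0(Y_i)}\ge e^{-Nt/2}\Big)\le C\exp\{CJL\log(NJ)-Nt/4\}.$$

Let $p^*$ be the law of the interpolated true model. The positive part of $\sum_i\log\{p_0(Y_i)/p^*(Y_i)\}$ has mean at most $N\,\mathrm{KL}(p_0,p^*)+1$. By (E.1), this is at most $CNh^2$. So the likelihood ratio of $p^*$ falls below $e^{-Nt/2}$ with probability at most $Ch^2/t$. Taking $t$ to be a large multiple of $h^2$ shows that the fitted law is at Hellinger distance $O_P(h)$ from $p_0$.

**Parameters.** Write $\hat\pi=I_L\tilde\pi$ with $(\hat K,\tilde\pi,\hat\Sigma)\in\mathcal G$. By (E.1), the law of this model is also within $O_P(h)$ of $p_0$. Theorem 1 gives $\mathbb P(\hat K=K)\to1$ and the stated rate for $\tilde\pi$ and for the copula distribution function. Moreover, $\sup\|\hat\pi-\tilde\pi\|\le CL^{-s}\le Ch$.

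The rate for the correlations follows from
$$\sigma_{kl}=\sin\big[2\pi\{\mathbb P(U_k\le\tfrac12,U_l\le\tfrac12)-\tfrac14\}\big],$$
where $\pi$ denotes the numerical constant. ∎

## References

Ahuja, K., Mahajan, D., Wang, Y., and Bengio, Y. (2023). Interventional causal representation learning. *ICML*.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65.

Bodelet, J. and Shan, J. (2020). Nonparametric estimation for additive factor models. arXiv:2003.13119 (first version).

Cárdenas-Hurtado, C., Lee, S. M., Chen, Y., and Moustaki, I. (2025). A generalized additive partial-mastery cognitive diagnosis model. arXiv:2511.20191.

Cruces, S. (2010). Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter. *IEEE Trans. Signal Process.*, 58.

Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

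Douglas, J. (1997). Joint consistency of nonparametric item characteristic curve and ability estimation. *Psychometrika*, 62.

Douglas, J. (2001). Asymptotic identifiability of nonparametric item response models. *Psychometrika*, 66.

He, Y. (2024). Extended asymptotic identifiability of nonparametric item response models. *Psychometrika*, 89.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14.

Lachapelle, S., Mahajan, D., Mitliagkas, I., and Lacoste-Julien, S. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*.

Moran, G. E., Sridhar, D., Wang, Y., and Blei, D. M. (2022). Identifiable deep generative models via sparse decoding. *Trans. Mach. Learn. Res.*

Ramsay, J. O. (1991). Kernel smoothing approaches to nonparametric item characteristic curve estimation. *Psychometrika*, 56.

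Shang, Z., Erosheva, E. A., and Xu, G. (2021). Partial-mastery cognitive diagnosis models. *Ann. Appl. Stat.*, 15.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.*, 13.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23.

Wu, J., Martinková, P., and Erosheva, E. (2026). Identifiability of partial-mastery cognitive diagnostic models. arXiv:2607.16593.

Xu, M., et al. (2023). Identifiable and interpretable nonparametric factor analysis. arXiv:2311.08254.
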